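\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On Iterated Lorenz Curves in the Multivariate Case:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arnold's multivariate Lorenz curve is a distribution function, so its construction can be iterated. Yordanov \cite{Y} stated that, for a strictly positive initial density which is totally positive or strictly reverse regular of order two, the iterates converge uniformly to a product of power laws with the golden section as exponent. We give a short, self-contained proof, in every dimension, when the density is positive, finite and of either type on the \emph{closed} unit cube. Strict reverse regularity can be relaxed to reverse regularity. In fact, the proof needs only a condition on the upper tail of the copula. Positivity on the \emph{open} square, which is all that the bivariate statement in \cite{Y} asks for, is not enough: the density $2-x_1-x_2$ is a counterexample, and there are totally positive ones as well. For symmetric, totally positive densities that are positive on the open square, we find a necessary and sufficient condition for convergence to this limit.
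\end{abstract}

\section{Introduction}

The \textit{Lorenz curve} has been extended to random vectors by Taguchi \cite{T}, by Arnold (see \cite{A}), and by Koshevoy and Mosler \cite{KM}. Arnold's extension is a distribution function (d.f.) on the unit cube and therefore has a Lorenz curve of its own. In one dimension, Ignatov and Yordanov \cite{IY} proved that repeating this operation takes every non-negative law with a positive finite mean to $x^{\varphi}$, where $\varphi=(1+\sqrt5)/2$. The main theorem of Yordanov \cite[Sections 3 and 5.2]{Y} states that in dimension $d\ge2$ the limit is $\prod_i x_i^{\varphi}$, provided the initial density is strictly positive and either totally positive or strictly reverse regular of order two. The argument given there, the only one we know of, passes through crossing patterns of the marginals, the Fr\'echet--Hoeffding bounds, compactness, and Hindman's finite sums theorem.

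Positivity appears in \cite{Y} in two forms, and the difference matters. The multivariate dependence classes are defined there for functions $f:[0,1]^d\to(0,\infty)$ on the closed cube \cite[Section 5.1]{Y}. In this form we prove the theorem in full, for all $d\ge2$ (Theorem \ref{main}). The bivariate statement \cite[Theorem 3]{Y} asks for positivity only on the open square. \emph{In that form the theorem is false}, for both types of dependence (Theorem \ref{counter}), so we cannot prove it as printed. It becomes true if the copula density has a finite positive limit at $(1,1)$, an assumption that \cite{Y} uses without stating it (Corollary \ref{cor}).

The proof rests on one observation. In fixed coordinates, every iterate is the initial copula multiplied by a product of increasing functions of one variable. A two-line estimate shows that these weights push all the mass to the upper corner. Under our hypotheses the copula is asymptotically a multiple of a product measure there, so the marginals follow the univariate iteration up to a vanishing error. One argument covers both types of dependence and all dimensions, and its tools are Tonelli's theorem and Chebyshev's integral inequality.

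Several ideas come from earlier work. Reading one step as a change of measure, and aiming to show that the dependence is eventually sampled at a single point, are both due to \cite{Y}. The power bounds in Lemma \ref{uni} are those of \cite{IY}; we reprove them and add stability under errors. Our tail condition is a form of tail order $d$ in the sense of Hua and Joe \cite{HJ}. The counterexample uses the classical invariance of cross-ratios under product weights \cite{HW}, which also appears for rank-based weights in \cite{AF}.

Section 2 sets up the iteration, and Section 3 proves the main theorem. Section 4 contains the counterexamples, Section 5 applies the results to some standard families, and Section 6 lists what remains undecided. Appendix A, which the main proof does not use, gives the criterion for totally positive densities on the open square.

\section{Lorenz curve iteration}

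We first fix the definitions and then prove the three auxiliary statements that the main theorem needs. Throughout, $d\ge2$, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the supremum norm.

\begin{definition}\label{def}
Let $X=(X_1,\dots,X_d)$ be a non-negative random vector with d.f. $F$ and continuous marginals $F_i$, such that $EX_i<\infty$ and $E\prod_iX_i<\infty$. Its \textit{Lorenz curve} is
\[
\mathcal LF(x)=\frac{E\prod_i X_i1_{\{X_i\le F_i^{-1}(x_i)\}}}{E\prod_iX_i},\qquad x\in[0,1]^d,
\]
where $F_i^{-1}(u)=\inf\{y:F_i(y)\ge u\}$. We put $L_0=\mathcal LF$ and $L_{n+1}=\mathcal LL_n$, write $L_i^n$ for the marginals of $L_n$, and set $G(x)=\prod_ix_i^{\varphi}$. These functions are extended to $\mathbb R^d$ by clipping each coordinate to $[0,1]$, so it suffices to study them on the cube.
\end{definition}

\begin{definition}
A function $f$ is $MTP_2$ on the closed or the open cube if
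\begin{equation}\label{tp}
f(x\wedge y)f(x\vee y)\ge f(x)f(y)
\end{equation}
for all $x,y$ in that cube. It is $MRR_2$ if the opposite inequality holds. For $d=2$ we write $TP_2$ and $RR_2$, and $SRR_2$ if the opposite inequality is strict for incomparable $x,y$.
\end{definition}

The ranks $U_i=F_i(X_i)$ are uniform. Almost surely $X_i=F_i^{-1}(U_i)$, and the events $\{X_i\le F_i^{-1}(x_i)\}$ and $\{U_i\le x_i\}$ coincide. Hence \emph{$\mathcal LF$ is the d.f. of the ranks after the law has been weighted by $\prod_iX_i$}.

Let $C$ be the law of $U$, that is, the copula of $F$. We regard $U$ as the coordinate vector of $(0,1)^d$, and $E$ denotes expectation under $C$. Starting from $\Psi_i^0(u)=u$, define recursively
\begin{equation}\label{Pn}
w_i^n\propto F_i^{-1}\prod_{k<n}\Psi_i^k,\qquad
dP_n=\frac1{Z_n}\prod_iw_i^n(U_i)\,dC,\qquad
\Psi_i^{n+1}(u)=P_n(U_i\le u).
\end{equation}
The constants are chosen so that $\int_0^1w_i^n=1$ and $P_n$ is a probability measure. Expectation under $P_n$ is denoted by $E_n$. Let $\mathcal H$ be the set of increasing homeomorphisms of $[0,1]$.

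\begin{claim}\label{unroll}
The weights $w_i^n$ are positive and non-decreasing on $(0,1)$, and $\Psi_i^n,L_i^n\in\mathcal H$. Moreover, $L_n$ is the d.f. of $Y^n=(\Psi_1^n(U_1),\dots,\Psi_d^n(U_d))$ under $P_n$, and $\Psi_i^{n+1}=L_i^n\circ\Psi_i^n$.
\end{claim}

\begin{proof}
We have $F_i^{-1}>0$ on $(0,1)$. Inductively, the weights are positive and non-decreasing, so $P_n$ has the same null sets as $C$, and $\Psi_i^{n+1}\in\mathcal H$. The description of $L_0$ was noted above. If the description holds for $L_n$, then $L_i^n=\Psi_i^{n+1}\circ(\Psi_i^n)^{-1}\in\mathcal H$, so the rank of $Y_i^n$ is $\Psi_i^{n+1}(U_i)=Y_i^{n+1}$. Weighting $P_n$ by $\prod_iY_i^n$ gives $P_{n+1}$. Thus the description holds for $L_{n+1}$.
\end{proof}

The dependence will enter only through the ratio
\[
\kappa(t)=\frac{C(U_1>t_1,\dots,U_d>t_d)}{\prod_i(1-t_i)},\qquad t\in[0,1)^d .
\]
If $C$ has a density, $\kappa(t)$ is its average over the box $\prod_i(t_i,1)$.

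\begin{claim}\label{layer}
Let $0\le s<1$, and let $g_1,\dots,g_d$ be non-negative, non-decreasing, integrable functions on $(0,1)$ that vanish on $(0,s)$. If $a\le\kappa\le b$ on $[s,1)^d$, then
\[
a\prod_i\int_0^1g_i\ \le\ E\prod_ig_i(U_i)\ \le\ b\prod_i\int_0^1g_i .
\]
\end{claim}

\begin{proof}
For $g_i=1_{(t_i,1)}$ with $t_i\ge s$, this is the hypothesis. In general $g_i=\int_0^\infty1_{\{g_i>r\}}\,dr$, and each set $\{g_i>r\}$ is empty or, up to one point, an interval of this form. Apply Tonelli's theorem.
\end{proof}

For $H\in\mathcal H$, the mean and the univariate Lorenz curve are
\[
m(H)=\int_0^1H^{-1},\qquad \Lambda H(x)=\frac1{m(H)}\int_0^xH^{-1}.
\]
Note that $\Lambda H\in\mathcal H$.

\begin{lemma}\label{uni}
If $H_n\in\mathcal H$ and $\|H_{n+1}-\Lambda H_n\|\to0$, then $H_n(x)\to x^{\varphi}$ uniformly.
\end{lemma}

\begin{proof}
Say that $H$ has type $[a,b]$ if
\[
\lambda^bH(x)\le H(\lambda x)\le\lambda^aH(x),\qquad 0<\lambda<1,\quad 0<x\le1 .
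\]
This means that all chords of the log-log graph of $H$ have slopes in $[a,b]$, so $H^{-1}$ has type $[1/b,1/a]$. Since $\int_0^{\lambda x}H^{-1}=\lambda\int_0^xH^{-1}(\lambda u)\,du$, the function $\Lambda H$ then has type $[1+1/b,\,1+1/a]$. Every $H\in\mathcal H$ has type $[0,\infty]$. Hence $\Lambda H,\Lambda^2H,\dots$ have the types
\[
[1,\infty],\quad[1,2],\quad[\tfrac32,2],\quad[\tfrac32,\tfrac53],\quad\dots,
\]
whose finite endpoints are the convergents of the continued fraction of $\varphi$. Taking $x=1$, we get $\Lambda H(\lambda)\le\lambda$, so $m(\Lambda H)\ge\frac12$, and also
\begin{equation}\label{unif}
\sup_{H\in\mathcal H}\|\Lambda^kH-x^{\varphi}\|\to0\qquad(k\to\infty).
\end{equation}

For $H,\tilde H\in\mathcal H$ we have $\int_0^1|H^{-1}-\tilde H^{-1}|=\int_0^1|H-\tilde H|$, both sides being the area between the graphs. Comparing numerators and denominators gives $\|\Lambda H-\Lambda\tilde H\|\le2\|H-\tilde H\|/m(H)$. With $H=\Lambda^kH_n$ and $k\ge1$, this yields
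\[
\|H_{n+k+1}-\Lambda^{k+1}H_n\|\le\|H_{n+k+1}-\Lambda H_{n+k}\|+4\|H_{n+k}-\Lambda^kH_n\| .
\]
By induction on $k$, $\|H_{n+k}-\Lambda^kH_n\|\to0$ as $n\to\infty$ for each fixed $k$. Now use (\ref{unif}).
\end{proof}

\section{Main result}

\begin{theorem}\label{main}
Let $F$ be as in Definition \ref{def}, and assume one of the following:
\begin{enumerate}
\item[(a)] $F$ has a density $f:[0,1]^d\to(0,\infty)$ which is $MTP_2$ or $MRR_2$ on the closed cube;
\item[(b)] $K^{-1}\le\kappa\le K$ for some constant $K$, and $\kappa(t)$ has a limit $\kappa_*$ as $t\to\mathbf 1$.
\end{enumerate}
Then the $L_n$ are distribution functions and converge uniformly to $G$.
\end{theorem}

\begin{proof}
The $L_n$ are d.f.s by Claim \ref{unroll}. We prove the convergence in four steps.

\medskip
\emph{First, (a) implies (b).} Put $a_i(r)=f(1,\dots,1,r,1,\dots,1)$, with $r$ in place $i$, and
\[
k(x)=\frac{f(x)}{\prod_ia_i(x_i)} .
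\]
Let $x\le x'$ differ only in coordinate $i$. Applied to $x'$ and $(1,\dots,x_i,\dots,1)$, inequality (\ref{tp}) reads $f(x)a_i(x_i')\ge f(x')a_i(x_i)$. So $k$ is non-increasing in every coordinate in the $MTP_2$ case, and likewise non-decreasing in the $MRR_2$ case. In both cases it lies between the positive numbers $k(\mathbf 0)$ and $k(\mathbf 1)$. In particular, the $a_i$ are integrable.

The marginal densities are $a_ih_i$, where $h_i(x_i)=\int k(x)\prod_{j\ne i}a_j(x_j)\,dx_j$ is also monotone and lies between positive constants. The copula density at $(F_1(x_1),\dots,F_d(x_d))$ equals $k(x)/\prod_ih_i(x_i)$. It therefore lies between positive constants and has a limit at $\mathbf 1$ from inside the cube. The same holds for its averages $\kappa(t)$. From now on we assume (b).

\medskip
\emph{Second, the weights escape to the upper endpoint:}
\begin{equation}\label{escape}
w_i^n(s)\to0\qquad\text{for all }i\text{ and all }s\in(0,1).
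\end{equation}
Let $W=\prod_{j\ne i}w_j^n(U_j)$. By Claim \ref{layer},
\[
K^{-1}(1-r)\le E[W1_{\{U_i>r\}}]\le K(1-r),\qquad0\le r<1 .
\]
Choose $t\in(s,1)$ so that $\delta=K^{-1}(1-s)-K(1-t)>0$. Since $w_i^n$ is non-decreasing,
\begin{equation}\label{two}
Z_nP_n(U_i\le s)\le Kw_i^n(s),\qquad Z_nP_n(s<U_i\le t)\ge\delta\,w_i^n(s).
\end{equation}
Thus $\Psi_i^{n+1}(s)/\Psi_i^{n+1}(t)\le K/(K+\delta)<1$ for every $n\ge 0$. By (\ref{Pn}), $w_i^n(s)/w_i^n(t)\to0$. As $(1-t)w_i^n(t)\le\int_0^1w_i^n=1$, this proves (\ref{escape}).

\medskip
\emph{Third, the coordinates become independent.} Let $\mathcal M$ be the set of non-decreasing functions $g:(0,1)\to[0,1]$, and put $\nu_i^n(g)=\int_0^1gw_i^n$. Take $g_1,\dots,g_d\in\mathcal M$ and compare
\[
Z_nE_n\prod_ig_i(U_i)=E\prod_i(g_iw_i^n)(U_i)\qquad\text{with}\qquad\kappa_*\prod_i\nu_i^n(g_i).
\]
Replacing every $g_i$ by $g_i1_{(s,1)}$ changes each of these quantities by at most $K\sum_iw_i^n(s)$; for the first one, use (\ref{two}). After the replacement they differ by at most $\sup_{[s,1)^d}|\kappa-\kappa_*|$, by Claim \ref{layer}. Letting $n\to\infty$ and then $s\to1$, we see from (\ref{escape}) that their difference tends to zero uniformly in the $g_i$.

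The choice $g_i\equiv1$ gives $Z_n\to\kappa_*>0$. The choice $g_j\equiv1$ for $j\ne i$ then gives $E_ng_i(U_i)=\nu_i^n(g_i)+o(1)$. Consequently, uniformly over $g_i\in\mathcal M$,
\begin{equation}\label{factor}
E_n\prod_ig_i(U_i)=\prod_iE_ng_i(U_i)+o(1).
\end{equation}

We also need a lower bound on the means $m(L_i^n)=E_n\Psi_i^n(U_i)$. The measure $\nu_i^n$ is $\nu_i^{n-1}$ weighted by a non-decreasing function. So $\nu_i^n(g)\ge\nu_i^{n-1}(g)$ for $g\in\mathcal M$, by Chebyshev's inequality (two non-decreasing functions of one variable have non-negative covariance). Since $\Psi_i^n(U_i)$ is uniform under $P_{n-1}$,
\begin{equation}\label{means}
m(L_i^n)=\nu_i^n(\Psi_i^n)+o(1)\ge\nu_i^{n-1}(\Psi_i^n)+o(1)=\tfrac12+o(1).
\end{equation}

\medskip
\emph{Fourth, we identify the limit.} This step uses only (\ref{factor}) and (\ref{means}). By Claim \ref{unroll},
\[
L_{n+1}(x)=\frac{E_n\prod_i\chi_i(U_i)}{E_n\prod_i\Psi_i^n(U_i)},\qquad
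\chi_i=\Psi_i^n-\Psi_i^n1_{\{\Psi_i^{n+1}>x_i\}},\qquad
E_n\chi_i(U_i)=\int_0^{x_i}(L_i^n)^{-1}.
\]
Each $\chi_i$ is a difference of two members of $\mathcal M$. By multilinearity, (\ref{factor}) applies to the numerator as well as to the denominator, and by (\ref{means}) the denominator stays away from zero. Hence, uniformly in $x$,
\begin{equation}\label{decouple}
L_{n+1}(x)=\prod_i\Lambda L_i^n(x_i)+o(1).
\end{equation}
Setting $x_j=1$ for $j\ne i$ gives $\|L_i^{n+1}-\Lambda L_i^n\|\to0$. By Lemma \ref{uni}, $L_i^n$ tends uniformly to $x^{\varphi}$, and therefore so does $\Lambda L_i^n$. Now (\ref{decouple}) gives $\|L_n-G\|\to0$.
\end{proof}

The bounds in (b) are partly automatic.

\begin{corollary}\label{cor}
Let $F$ be as in Definition \ref{def}. Suppose that $\kappa$ has a finite positive limit at $\mathbf 1$, as happens when $C$ has a density with such a limit. If $d=2$, or if $\kappa$ is bounded, then $L_n\to G$ uniformly.
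\end{corollary}

\begin{proof}
Choose $s<1$ so that $\kappa$ lies between positive constants on $[s,1)^d$. Shrinking the box gives $\kappa(t)\ge(1-s)^d\kappa(t\vee s\mathbf 1)$, so $\kappa$ is bounded away from zero. If $d=2$ and $t_1<s$, the numerator of $\kappa(t)$ is at most $1-t_2$, so $\kappa(t)\le1/(1-s)$. The same holds if $t_2<s$. Thus (b) is satisfied.
\end{proof}

\section{Analysis of the boundary cases}

In this section $d=2$. For a law $Q$ on the square with marginals $Q_1,Q_2$, put
\[
\Delta(Q)=\sup_{A,B\text{ intervals}}|Q(A\times B)-Q_1(A)Q_2(B)| .
\]
This quantity is unchanged by monotone homeomorphisms of the coordinates. By Claim \ref{unroll}, uniform convergence of $L_n$ to the product $G$ forces $\Delta(P_n)\to0$.

\subsection{Densities that vanish or are unbounded at the upper corner}

\begin{theorem}\label{counter}
Let $\alpha>-2$, $\alpha\ne0$, and let $F$ have a density proportional to $(2-x_1-x_2)^{\alpha}$ on $(0,1)^2$. This density is strictly positive there. It is $SRR_2$ for $\alpha>0$ and $TP_2$ for $\alpha<0$. However, $L_n$ does not converge uniformly to $G$.
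\end{theorem}

\begin{proof}
The mixed second derivative of the log-density is $-\alpha/(2-x_1-x_2)^2$, which gives the dependence properties.

Pass to the coordinates $s=1-x_1$, $t=1-x_2$. By (\ref{Pn}) and symmetry, $P_n$ becomes a law $Q_n$ with density proportional to
\[
b_n(s)\,b_n(t)\,(s+t)^{\alpha},\qquad b_n\text{ positive and non-increasing}.
\]
Let $\mu_n$ be its common marginal and $q=q_n$ the median of $\mu_n$. Put $A=(0,q/8)$ and $B=(q,1)$.

Suppose that $L_n\to G$ uniformly, so that $\Delta(Q_n)\to0$. We have $\mu_n(B)=\frac12$. Since $b_n(s/8)\ge b_n(s)$, scaling gives
\[
\mu_n(A)\ge Q_n(A\times A)\ge8^{-2-\alpha}Q_n\big((0,q)^2\big)\longrightarrow\tfrac14\,8^{-2-\alpha}.
\]
So the masses of $A$ and $B$ stay away from zero, and
\[
R_n=\frac{Q_n(A\times A)\,Q_n(B\times B)}{Q_n(A\times B)\,Q_n(B\times A)}\longrightarrow1 .
\]
On the other hand, for $s,t\in A$ and $s',t'\in B$,
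\[
\frac{(s+t)(s'+t')}{(s+t')(s'+t)}\le\frac q4\Big(\frac1{s'}+\frac1{t'}\Big)\le\frac12 .
\]
Raise this to the power $\alpha$, clear the denominator, and integrate against $b_n(s)b_n(t)b_n(s')b_n(t')$. We obtain $R_n\le2^{-\alpha}<1$ if $\alpha>0$, and $R_n\ge2^{-\alpha}>1$ if $\alpha<0$. Both contradict $R_n\to1$.
\end{proof}

\subsection{Discussion}

The density $2-x_1-x_2$ is $SRR_2$ even on the closed square, and it vanishes only at $(1,1)$. So condition (a) cannot be relaxed even at this one point. Theorem \ref{counter} also refutes the conjecture in \cite[Section 4.3]{Y} that the existence of a density suffices.

The examples locate the gap in the proof of \cite[Theorem 3]{Y}. That proof replaces the initial copula density by its value at a limit point, identified as $(1,1)$ in \cite[Appendix D.3]{Y}, and cancels this value from a quotient. The step requires a finite positive limit at that point. For $\alpha=1$ and $\alpha=-\frac12$, the marginal densities are continuous and positive on $[0,1]$, so the copula density tends to $0$ and to $\infty$, respectively.

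More generally, let the density be positive and $TP_2$ or $RR_2$ on the open square. Integrating (\ref{tp}) or its opposite shows that $C(U_2>t_2\mid U_1=u)$ is monotone in $u$, and similarly with the coordinates exchanged; see \cite{L}. Hence $\kappa$ is non-decreasing in both variables or non-increasing in both, and its limit $\kappa_*\in[0,\infty]$ exists. By Corollary \ref{cor}, the conclusion of \cite[Theorem 3]{Y} holds whenever $0<\kappa_*<\infty$. By Theorem \ref{counter}, it can fail at each of the two remaining values.

\section{Applications}

Corollary \ref{cor} needs no total positivity. It applies to every continuous positive density on $[0,1]^d$, because the copula density is then continuous and positive as well. This proves the conjecture of \cite{Y} for such densities.

For $d=2$, it applies to the Clayton ($\theta>0$), Ali--Mikhail--Haq ($|\theta|<1$) and Frank ($\theta\ne0$) copulas, with any marginals allowed by Definition \ref{def}. Their densities tend at $(1,1)$ to $1+\theta$, $1+\theta$ and $\theta/(1-e^{-\theta})$, respectively. In particular, it covers the Clayton example computed in \cite[Section 4.3]{Y}.

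\section{Conclusion}

For densities that are positive and $MTP_2$ or $MRR_2$ on the closed cube, the convergence theorem has a short proof in every dimension. On the open square it needs an additional hypothesis, and $0<\kappa_*<\infty$ is sufficient. Appendix A settles the symmetric $TP_2$ case completely. We do not classify the non-symmetric $TP_2$ densities with $\kappa_*=\infty$, or the $RR_2$ densities with $\kappa_*=0$. The latter include the negatively correlated Gaussian copula used in the other numerical example of \cite[Section 4.3]{Y}.

\section*{Appendix A}

Here $d=2$, and $C_t$ denotes $C$ conditioned on $\{U_1>t_1,\,U_2>t_2\}$. Limits of dependence under such conditioning were studied by Juri and W\"uthrich \cite{JW}.

\begin{theorem}\label{crit}
Let $F$ be a distribution on $(0,1)^2$ with a density that is positive and $TP_2$ there. If $\Delta(C_t)\to0$ as $t\to(1,1)$, then $L_n\to G$ uniformly. If the density is symmetric, then $L_n\to G$ uniformly if and only if $\Delta(C_{(r,r)})\to0$ as $r\to1$.
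\end{theorem}

\begin{proof}
\emph{First, we bound the marginals.} Under $P_n$ the variable $V=\Psi_1^{n+1}(U_1)$ is uniform, and $Y_1^n=T(V)$ with $T=(L_1^n)^{-1}$. Product weights preserve $TP_2$, so $M(v)=E_n[Y_2^n\mid V=v]\in[0,1]$ is non-decreasing, as in Section 4.2. We have
\[
L_1^{n+1}(x)=\frac{\int_0^xTM}{\int_0^1TM}.
\]
Chebyshev's inequality gives $L_1^{n+1}(x)\le\Lambda L_1^n(x)\le x$ and $\int_0^1TM\ge m(L_1^n)m(L_2^n)$. The same holds for the second marginal. Hence $m(L_i^n)\ge\frac12$ for $n\ge1$, and $L_i^n$ is $4$-Lipschitz for $n\ge2$. For such $n$ the function $T(v)-v/4$ is non-decreasing, so $x\int_0^1T-\int_0^xT\ge x(1-x)/8$. It follows that
\begin{equation}\label{drift}
L_i^n(x)\le x-\frac{x(1-x)}8\le xe^{-(1-x)/8},\qquad n\ge3 .
\end{equation}

\emph{Second, we bound the weights.} By (\ref{drift}), $\Psi_i^k(r)$ decreases to $0$ for $k\ge3$ and $r<1$. If $n\ge3$ and $\Psi_i^{n+1}(r)\ge\varepsilon$, then (\ref{drift}) also gives
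\[
\sum_{k=3}^n\big(1-\Psi_i^k(r)\big)\le8\log(1/\varepsilon).
\]
Since $-\log y\le(1-y)/\varepsilon$ on $[\varepsilon,1]$, we get $\prod_{k=3}^{n-1}\Psi_i^k(r)\ge\varepsilon^{8/\varepsilon}$. The remaining factor $F_i^{-1}\Psi_i^0\Psi_i^1\Psi_i^2$ of the weight tends to $1$ as $r\to1$. So, with $\gamma=\frac12\varepsilon^{8/\varepsilon}$ and for all $r$ close enough to $1$, independently of $n\ge 3$,
\begin{equation}\label{flat}
\Psi_i^{n+1}(r)\ge\varepsilon\quad\Longrightarrow\quad w_i^n(r)\ge\gamma\,w_i^n(1-).
\end{equation}

\emph{Third, we record how weights affect $\Delta$.} Let $g_1,g_2$ take values in $[0,1]$, and let all the sets $\{g_i>y\}$ be intervals. Let $Q'$ be $Q$ weighted by $g_1(u_1)g_2(u_2)$, and put $\eta=\int g_1g_2\,dQ>0$. Decomposing into level sets, as in Claim \ref{layer}, shows that
\[
\Big|\int_{A\times B}g_1g_2\,dQ-\int_Ag_1\,dQ_1\int_Bg_2\,dQ_2\Big|\le\Delta(Q)
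\]
for all intervals $A,B$. So $Q'$ is within $2\Delta(Q)/\eta$ of a product law on all rectangles, and
\begin{equation}\label{stab}
\Delta(Q')\le6\Delta(Q)/\eta .
\end{equation}

\emph{Fourth, we prove sufficiency.} Fix $\varepsilon\in(0,\frac12)$ and define $t^n$ by $\Psi_i^{n+1}(t_i^n)=\varepsilon$. Then $t^n\to(1,1)$, along the diagonal in the symmetric case. The law $P_n(\,\cdot\mid U>t^n)$ is $C_{t^n}$ weighted by the functions $w_i^n/w_i^n(1-)$. By (\ref{flat}) and (\ref{stab}), its $\Delta$ tends to zero. It differs from $P_n$ by at most $2\varepsilon$ on every set, so $\limsup\Delta(P_n)\le6\varepsilon$. Thus $\Delta(P_n)\to0$, which gives (\ref{factor}) by level sets. The bound (\ref{means}) was obtained in the first step. The fourth step of the proof of Theorem \ref{main} now applies.

\emph{Fifth, we prove necessity in the symmetric case.} We drop the index $i$. For $r$ near $1$, let $n$ be the largest index with $\Psi^{n+1}(r)\ge\frac12$; then $n\to\infty$ as $r\to1$. Since $\Psi^{n+2}(r)<\frac12$, the Lipschitz bound gives $P_n(U_1>r)=P_n(U_2>r)\ge\frac18$. The law $C_{(r,r)}$ is $P_n$ weighted in each coordinate by $1_{(r,1)}\,w^n(r)/w^n$. By (\ref{flat}) with $\varepsilon=\frac12$, the total weight is $\eta\ge\gamma^2\big(\frac1{64}-\Delta(P_n)\big)$. If $L_n\to G$, then $\Delta(P_n)\to0$, and (\ref{stab}) gives $\Delta(C_{(r,r)})\to0$.
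\end{proof}

For example, take the Gaussian copula with correlation $\rho\in(0,1)$, which is $TP_2$, and two equal marginals on $(0,1)$ with a positive density. Given that both normal scores $N_1,N_2$ exceed $z$, the vector $z(N_1-z,N_2-z)$ has a density proportional to
\[
\exp\Big(-\frac{a+b}{1+\rho}-\frac{a^2-2\rho ab+b^2}{2(1-\rho^2)z^2}\Big),\qquad a,b>0 .
\]
As $z\to\infty$, it converges in $L^1$ to a product density, by dominated convergence. So Theorem \ref{crit} gives $L_n\to G$ in this case.

\end{document}
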